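# Adversarial Generalization of Single-Layer Vision Transformers with DropKey: The Effective Sequence Length Is min{m, 1/ρ}

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained Vision Transformers (ViTs) have been observed to generalize worse on longer sequences, and better when attention keys are dropped at random (DropKey). We prove worst-case counterparts of both observations. They are governed by $m_\rho=\min\{m,1/\rho\}$, where $m$ is the sequence length and $\rho\le1/2$ is the drop rate.

Our model has one multi-head softmax attention layer, read by the class token, with ReLU networks of any depth before and after it. The mask is kept at test time and is hidden from an $\ell_\infty$ attacker who perturbs every token. Up to logarithms and a polynomial in the network size, $m_\rho^2$ samples give uniform generalization of the exact adversarial 0-1 loss for arbitrary real weights. With a margin, $m_\rho$ samples suffice, at a cost polylogarithmic in the attention scores and doubly logarithmic in the output scale. A network of constant size requires $\Omega(m_\rho)$ samples. A constant drop rate therefore reduces the dependence on $m$ from at least linear to polylogarithmic.

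The restriction to one layer is necessary: with two attention layers, $\Omega(m/\log m)$ samples are required at every rate $\rho\le1/2$.

## 1 Introduction

ViTs classify an image by applying attention to a sequence of patches [Dosovitskiy et al., 2021]. Their weights are shared across patches, so one may hope that long sequences cost little additional data. Without an adversary, several theorems support this hope [Edelman et al., 2022; Trauger and Tewari, 2024; Yang et al., 2026].

However, every new patch gives an adversary new variables. Jiang et al. study this setting and report two findings. The adversarial generalization gap grows with the sequence length, and it shrinks under DropKey [Li et al., 2023], which removes random keys before the softmax. They attribute the second finding to a smaller Lipschitz constant. Their theorems concern a surrogate loss, grow polynomially with the weight norms, and do not involve the mask. This leaves open whether DropKey can provably remove the cost of long sequences.

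The difficulty is that the $m$ perturbations are chosen jointly, and the network may be arbitrarily sensitive to their combined effect. Masking does not bound this sensitivity. We show that it limits something else: how many tokens the attacker can usefully *coordinate at high precision*. Our contributions are as follows.

- For one attention layer, with the mask kept at test time and hidden from the attacker, we bound the generalization gap of the exact adversarial loss for arbitrary weights. Outside logarithms, $m$ enters only through $m_\rho=\min\{m,1/\rho\}$.
- With a margin and mild scale restrictions, the sample size needed for uniform generalization is linear in $m_\rho$. We prove a lower bound that matches this up to logarithms at fixed network size.
- We show that the benefit disappears with two attention layers. We also show that, without masking, low-precision attention gives a logarithmic dependence on $m$ at every depth.

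| Reference | Adversarial loss | Weights | Sample size in $m$ |
|---|---|---|---|
| [Edelman et al., 2022] | No | Norm-bounded | $\log m$ |
| [Trauger and Tewari, 2024] | No | Norm-bounded | $1$ |
| [Yang et al., 2026] | No | Arbitrary, hard attention | $\log m$ |
| [Dooley et al., 2026] | No | Arbitrary | $m^4$ |
| [Jiang et al.], Theorem 4.4 | Surrogate | Norm-bounded | $m^3$ |
| Theorem 4.3(i) | Exact | Arbitrary | $\tilde O(m_\rho^2)$ |
| Theorems 4.3(ii), 4.5 | Exact, with margin | Bounded scores and output scale | $\tilde\Theta(m_\rho)$ |

Table 1: Dependence on the sequence length. The first four rows allow any number of attention layers, and the last three concern one.

## 2 Related Work

### 2.1 Adversarial Defense on ViTs

DropKey was introduced as a regularizer [Li et al., 2023], and Jiang et al. combine it with adversarial training. Random ablation also gives certificates against sparse attacks [Levine and Feizi, 2020]. Those certificates concern individual predictions rather than generalization. Analyses of ordinary dropout rescale norm-based bounds by functions of the keep probability [Wan et al., 2013; McAllester, 2013]. As in those analyses, we evaluate the predictor under its mask distribution.

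### 2.2 Theoretical Analysis of Transformers

For real weights, Yang et al. [2026] nearly determine the VC dimension of hard-attention Transformers, and Dooley et al. [2026] prove an $O(m^4)$ bound for softmax attention. Neither work has an adversary. Zhang et al. [2026] analyze benign overfitting in adversarially trained ViTs under a specific data model.

Adversarial loss classes can be much richer than standard ones [Montasser et al., 2019], although improper learners can avoid this cost [Montasser, 2026; Hanneke and Shaeiri, 2026]. We study uniform bounds, which apply to every trained network. Quantifier elimination gives such bounds for semialgebraic models [Goldberg and Jerrum, 1995; Gourdeau, 2023], but it pays for every perturbed pixel.

We avoid that payment by combining the dissociated-set argument from the inverse Littlewood–Offord theory of Tao and Vu [2009] with a sample-compression union bound [Littlestone and Warmuth, 1986]. Our counting step follows the topological approach of Karpinski and Macintyre [1997] and Basu [2010]. Our lower bounds store many bits in one weight, as in [Bartlett et al., 2019].

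## 3 Problem Formulation

**Notations.** We write $[m]=\{1,\dots,m\}$, $\sigma(x)=\max\{x,0\}$ and $\mathrm{clip}(x)=\sigma(x)-\sigma(x-1)$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants. Throughout, $\rho\in[0,1/2]$ and $m_\rho=\min\{m,1/\rho\}$, with $m_0=m$.

**Preliminaries.** An example consists of tokens $\mathbf X=(\mathbf x_1,\dots,\mathbf x_m)\in[0,1]^{m\times d}$ and a label $y\in[K]$. We observe $n$ independent examples from a distribution $\mathcal D$.

A network outputs $f(\mathbf X,\mathbf b)\in\mathbb R^K$. The DropKey mask $\mathbf b$ has independent entries, each equal to $0$ with probability $\rho$ and to $1$ otherwise. With the margin $M(\mathbf v,y)=v_y-\max_{y'\ne y}v_{y'}$, the adversarial loss at margin $\gamma\ge0$ is

$$\tilde\ell_\gamma(f;\mathbf X,y)=\max_{\|\tilde{\mathbf X}-\mathbf X\|_\infty\le\epsilon}\ \mathbb P_{\mathbf b}\big[M(f(\tilde{\mathbf X},\mathbf b),y)\le\gamma\big].\tag{1}$$

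The norm is entrywise. The attacker knows the weights and has unlimited computation, but moves before the mask is drawn. For $\rho=\gamma=0$, (1) is the usual adversarial 0-1 loss.

Let $\tilde R(f)=\mathbb E_{\mathcal D}\,\tilde\ell_0$, and let $\tilde R_{n,\gamma}(f)$ be the sample average of $\tilde\ell_\gamma$. We use the following standard form of symmetrization [Anthony and Bartlett, 1999, proof of Theorem 10.1].

**Lemma 3.1.** *Let $A_\theta\le A'_\theta$ be $\{0,1\}$-valued functions of an example. Suppose that for any $2n$ examples there are at most $\mathcal N$ binary vectors such that, for every $\theta$, one of them lies coordinatewise between the values of $A_\theta$ and $A'_\theta$. Then, with probability at least $1-\delta$, every $\theta$ satisfies*

$$\mathbb EA_\theta\le\frac1n\sum_{i=1}^nA'_\theta(\mathbf X^i,y^i)+\sqrt{\frac{8\ln(2\mathcal N/\delta)}{n}}.$$

## 4 Main Results

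### 4.1 Adversarial Generalization Analysis for Single-Layer ViTs

A ReLU network, the *encoder*, is applied to each token together with an arbitrary fixed positional code. For each head $h\in[H]$ it returns a score $s_t^h\in\mathbb R$ and a value $\mathbf v_t^h\in\mathbb R^{d_v}$. A second ReLU network $\psi$, the *classifier*, reads the attention outputs:

$$\mathbf o^h=\frac{\sum_tb^h_te^{s^h_t}\mathbf v^h_t}{\sum_tb^h_te^{s^h_t}},\qquad f_\theta(\mathbf X,\mathbf b)=\psi(\mathbf o^1,\dots,\mathbf o^H).\tag{2}$$

If some head drops all its keys, we call the mask *empty* and set $f_\theta=0$.

Both networks have trainable biases. Together they have parameters $\theta\in\mathbb R^W$ and at most $L\ge1$ hidden layers. Let $D$ bound $d$, $K$, $H(d_v+1)$ and all widths. The single-layer class of Jiang et al., with ReLU activation, is contained in the case of one head and a linear encoder.

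The numerator and denominator in (2) are random subsums. The next lemma describes any collection of summands, accurately enough for sign tests, by few real numbers and a short integer code per token.

**Lemma 4.1.** *Let $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^\kappa$ and $\mathbf U(\mathbf b)=\sum_tb_t\mathbf u_t$. Let $\mathcal W$ be a finite set of linear forms, and let $\eta\in(0,1)$. Put*

$$J=\lfloor\log_2(2/\eta)\rfloor,\qquad E=\min\Big\{m,\Big\lceil\frac{J\ln(m+1)+\ln(2/\eta)}{2\rho}\Big\rceil\Big\},$$

*with $E=m$ if $\rho=0$. There are a basis $\mathbf e_1,\dots,\mathbf e_\kappa$, widths $\Delta_i>0$, and real numbers $a_{ti}$ and $g_{i0},\dots,g_{iJ}$ with the following properties.*

*(a) The $i$-th coordinate of $\mathbf u_t$ in this basis differs from $a_{ti}$ by less than $\Delta_i$.*

*(b) For each $i$, all but $E$ of the numbers $a_{ti}$ equal $\sum_{l=0}^Jc_lg_{il}$ for some integers with $|c_0|\le8m\kappa$ and $|c_1|,\dots,|c_J|\le1$.*

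*(c) For each $w\in\mathcal W$, with probability at least $1-\eta$, either $w(\mathbf U(\mathbf b))=0$ or $w$ has the sign of $w(\mathbf U(\mathbf b))$ throughout the box*

$$Q(\mathbf b)=\Big\{\sum_ix_i\mathbf e_i:\ \Big|x_i-\sum_tb_ta_{ti}\Big|\le m\Delta_i\text{ for all }i\Big\}.$$

**Remark 4.2.** The lemma assumes nothing about the scale of the vectors. If a random subsum is rarely close to zero, coarse information determines its sign. If it is often close to zero, most summands must lie near small integer combinations of a few of them. In either case, once the shared real numbers are fixed, condition (a) can be checked one token at a time. This decouples the attack.

**Theorem 4.3.** *Let $\epsilon\ge0$ and $\rho\in[0,1/2]$. For the model (2), each of the following holds with probability at least $1-\delta$.*

*(i) With $\lambda=\ln(2mnWLD)$, every $\theta\in\mathbb R^W$ satisfies*

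$$\tilde R(f_\theta)\le\tilde R_{n,0}(f_\theta)+C\sqrt{\frac{W^2H^2L^2D^4\lambda^5\,m_\rho^2+\ln(1/\delta)}{n}}.$$

*(ii) Fix $\gamma>0$, $\beta\ge1$ and $B\ge3\gamma$. Let $\Theta$ be the set of parameters for which, on all perturbed inputs, $|s_t^h|\le\beta$ and $\|\mathbf v^h_t\|_\infty\mathrm{Lip}(\psi)\le B$, with the Lipschitz constant taken in $\ell_\infty$. With $\lambda=\ln(2mnWLD\beta)+\ln\ln(B/\gamma)$, every $\theta\in\Theta$ satisfies*

$$\tilde R(f_\theta)\le\tilde R_{n,\gamma}(f_\theta)+C\sqrt{\frac{WL^2D^4\lambda^5\,m_\rho+\ln(1/\delta)}{n}}.$$

**Remark 4.4.** The proofs are in Appendix B. Neither complexity term depends on $\epsilon$, and part (i) uses no norm or margin. The deterministic classifier that takes a plurality vote over masks has adversarial error at most $2\tilde R(f_\theta)$. We make no claim about a network whose mask is switched off at test time.

**Theorem 4.5.** *There is an architecture (2) of constant size, with $d=K=2$, $H=1$ and positional code $t/m$, that has the following property. Let $\epsilon\in(0,1/4]$, $\rho\in[0,1/2]$ and $1\le n\le m_\rho/200$. There is a distribution such that, for every sample of size $n$ from it, some network satisfies*

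$$\tilde R_{n,1}(f)\le0.1\qquad\text{and}\qquad\tilde R(f)\ge0.8.$$

*This network lies in $\Theta$ for $\beta=2m$ and $B=2\cdot4^m$.*

**Remark 4.6.** For these $\beta$ and $B$, and $\gamma=1$, we have $\lambda=O(\log(2mn))$. The sample size at which uniform generalization begins is thus $m_\rho$, up to logarithms. For the same class and attack, it is $\Omega(m)$ without DropKey and $\mathrm{polylog}(m)$ at any constant rate. Since $\tilde R_{n,0}\le\tilde R_{n,1}$, the exponential separation also holds for the 0-1 loss.

These results concern the scale-free or nearly scale-free regime of VC theory. When all weights are moderate relative to the margin, covering the weight space as in [Xiao et al., 2022] already avoids $m$.

### 4.2 Adversarial Generalization Analysis for Multi-Layer ViTs

We now allow self-attention layers inside the encoder. In such a layer, each token computes queries, keys and values as affine functions of its state. It then appends the resulting softmax averages to its state. Masks are independent across layers, heads, queries and keys, and a query with no surviving key receives $0$. The numbers $W,L,D$ now include these layers.

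**Theorem 4.7.** *There is an architecture of constant size, with one self-attention layer followed by (2), and a positional code for each $m$, with the following property. Let $\epsilon\in(0,1/4]$, $\rho\in[0,1/2]$ and $1\le n\le m/(10\lceil\log_2(20m)\rceil)$. There is a distribution such that, for every sample of size $n$ from it, some network satisfies*

$$\tilde R(f)-\tilde R_{n,1}(f)\ge0.3.$$

**Remark 4.8.** The additional layer lets the attacker repeat a number in several tokens, so that it survives the mask at full precision. Limiting the precision of attention itself prevents this at any depth.

**Theorem 4.9.** *Let $\rho=0$. Suppose that every number entering or leaving an attention layer, including (2), is rounded to a fixed grid of $2^q$ points, where $q\ge1$. For arbitrary real weights and any number of attention layers, the class of losses $\tilde\ell_0(f_\theta;\cdot)$ has VC dimension*

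$$O\big(W(dW\log(2LD)+qLD+\log m)\big).$$

Both proofs are in Appendix C.

## 5 Conclusions

For one attention layer, test-time DropKey replaces the sequence length by $\min\{m,1/\rho\}$ in uniform adversarial generalization. It does so by limiting coordination between perturbed tokens. A second attention layer can restore that coordination, so the empirical benefit in deep ViTs must have a further source, such as the data or the training algorithm.

Our results are worst-case, and we report no experiments. The polynomial in the network size is too large to give numerical guarantees for present models. It remains open to reduce it, and to replace $m_\rho^2$ by $m_\rho$ in Theorem 4.3(i).

## Appendix A: A Counting Lemma

We use two published results.

**(F1)** [Khovanskii, 1991; Zell, 1999]. Consider a compact subset of $\mathbb R^v$ defined by equations that are polynomials of degree at most $S$ in the coordinates and in $q$ exponentials of polynomials of degree at most $S$. The sum of its Betti numbers is at most $2^{q^2}(CvS)^{v+q}$.

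**(F2)** [Gabrielov et al., 2004]. Let $Y$ be a finite disjoint union of such sets, and let $\pi:Y\to\mathbb R^W$ be a coordinate projection. Then

$$\mathrm b_{W-1}(\pi Y)\le\sum_{p=0}^{W-1}\mathrm b_{W-1-p}(Y^{(p)}),$$

where $\mathrm b_i$ is the $i$-th Betti number and $Y^{(p)}$ is the $(p+1)$-fold fibre product over $\pi$.

An *atom* is a set of points $(\theta,\xi,\mathbf z)\in\mathbb R^W\times\mathbb R^N\times\mathbb R^d$ defined by at most $S$ strict inequalities. These are polynomial in the variables and in $H\ge0$ exponentials of polynomials, which may depend on the atom. All degrees are at most $S$. For a nonempty set $T$ of atoms, define

$$\Omega_T=\{\theta:\ \exists\xi\ \ \forall a\in T\ \ \exists\mathbf z,\ \ (\theta,\xi,\mathbf z)\in a\}.$$

**Lemma A.1.** *Let $\mathcal A$ be a finite family of atoms. Call two parameters equivalent if they belong to the same sets $\Omega_T$, $T\subseteq\mathcal A$. The logarithm of the number of equivalence classes is*

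$$O\Big(WN\big[\ln(2|\mathcal A|)+(d+H)\ln(2WNdS)\big]+(WNH)^2\Big).$$

*Proof.* Choose a representative of each class, and witnesses for all its memberships. Let $R$ exceed all their Euclidean norms. Add the inequalities $\|\theta\|^2,\|\xi\|^2,\|\mathbf z\|^2<R^2$ to every atom. This preserves the memberships of the representatives.

Write the inequalities of an atom $a$ as positivity conditions, and let $F_a$ be the product of the functions involved. Then $G_a=F_a\mathbb 1_a$ is continuous, compactly supported, and positive exactly on $a$. Hence

$$\Phi_T(\theta)=\max_\xi\min_{a\in T}\max_{\mathbf z}G_a(\theta,\xi,\mathbf z)$$

is continuous. It is positive at a representative exactly when that representative lies in $\Omega_T$.

For $\tau>0$ and $I\subseteq\mathcal A$ with $1\le|I|\le N+1$, consider the following system in $\theta$, $\xi$ and $(\mathbf z_a,\mu_a)_{a\in I}$, where $F_a$ is evaluated at $(\theta,\xi,\mathbf z_a)$:

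$$F_a=\tau,\quad\nabla_{\mathbf z}F_a=0\quad(a\in I),\qquad\sum_a\mu_a^2\nabla_\xi F_a=0,\qquad\sum_a\mu_a^2=1.\tag{3}$$

Confine each of $\theta,\xi,\mathbf z_a$ to the closed ball of radius $R$ by an equation with a squared slack variable. Let $Y_I(\tau)$ be the resulting compact set.

Suppose that $\Phi_T(\theta)=\tau$. Take a maximizing $\xi$ and, for each $a\in T$, a maximizing $\mathbf z_a$. These points lie in their open atoms, so $\nabla_{\mathbf z}F_a=0$. The gradients $\nabla_\xi F_a$ of the atoms with $F_a=\tau$ have $0$ in their convex hull, since otherwise a small move of $\xi$ would increase the minimum. By Carathéodory's theorem, $N+1$ of them suffice. Thus $\theta$ lies in the compact set $\mathcal K=\bigcup_I\pi Y_I(\tau)$.

Now fix $\theta$ and treat $\tau$ as a variable. Along any smooth curve of solutions of (3),

$$\dot\tau=\sum_a\mu_a^2\dot F_a=0.$$

The solutions form an analytic set, which is a countable union of connected manifolds. So only countably many values of $\tau$ occur. We may therefore choose $\tau$ below every positive value of the $\Phi_T$ at the representatives, and such that no representative lies in $\mathcal K$.

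Each indicator $\mathbb 1\{\Phi_T>\tau\}$ is constant on each component of $\mathbb R^W\setminus\mathcal K$. Distinct representatives thus lie in distinct components. By Alexander duality there are $1+\mathrm b_{W-1}(\mathcal K)$ components.

Apply (F2) to the disjoint union of the $Y_I(\tau)$. Each fibre product is a disjoint union of at most $(|\mathcal A|+1)^{(N+1)W}$ sets. Each of these has $O(WNd)$ variables, at most $W(N+1)H$ exponentials, and degree $O(S^2)$. Now (F1) gives the bound. ∎

## Appendix B: Proofs for Section 4.1

### B.1 Proof of Lemma 4.1

We first treat scalars.

*Claim. Let $x_1,\dots,x_m\in\mathbb R$ satisfy $\mathbb P[|\sum_tb_tx_t|\le r]\ge\eta$. Say that $I\subseteq[m]$ spans $t$ if $x_t$ is within $2r$ of a $\{0,\pm1\}$-combination of $(x_i)_{i\in I}$. Then some $I$ with $|I|\le J$ spans all but $E$ indices.*

We may assume $E<m$, so that $\rho>0$. Generate the mask in two stages. Put each index in a set $P$ independently with probability $2\rho$, and then drop each member of $P$ by a fair coin.

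Call $I$ *dissociated* if every $\{0,\pm1\}$-combination of $(x_i)_{i\in I}$ with a nonzero coefficient exceeds $2r$ in absolute value. Suppose that $P$ contains a dissociated set of size $J+1$. Given all other coins, at most one outcome of its coins puts the sum in $[-r,r]$. The conditional probability of that event is therefore at most $2^{-J-1}<\eta/2$.

It follows that, with probability greater than $\eta/2$, the set $P$ contains no such subset. In that case a maximal dissociated subset of $P$ has size at most $J$, and by maximality it spans all of $P$.

If the claim failed, every $I$ of size at most $J$ would miss more than $E$ indices. The probability that some such $I$ spans all of $P$ would then be at most

$$(m+1)^J(1-2\rho)^E\le\eta/2.$$

This contradiction proves the claim.

Now add the coordinate forms to $\mathcal W$, so that it spans the dual space. For each $w\in\mathcal W$, choose $r_w>0$ such that

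$$\mathbb P[|w(\mathbf U)|\le r_w]\ge\eta,\qquad\mathbb P[0<|w(\mathbf U)|<r_w]\le\eta.\tag{4}$$

The least $r\ge0$ satisfying the first inequality works if it is positive. Otherwise, take any positive number below all nonzero values of $|w(\mathbf U)|$.

Choose $w_1,\dots,w_\kappa\in\mathcal W$ to maximize the absolute determinant of the forms $w_i/r_{w_i}$, as in the classical construction of an Auerbach basis. By Cramer's rule, every $w/r_w$ is a combination of these forms with coefficients in $[-1,1]$. Let $(\mathbf e_i)$ be the basis dual to $(w_i)$, and put $\Delta_i=r_{w_i}/(4m\kappa)$.

For each $i$, apply the claim to $x_t=w_i(\mathbf u_t)$ with $r=r_{w_i}$. Let $g_{i1},\dots,g_{iJ}$ be the selected numbers, padded with zeros, and let $g_{i0}=\Delta_i$. A spanned index has residual at most $2r_{w_i}=8m\kappa\Delta_i$. Rounding this residual to the nearest multiple of $\Delta_i$ defines $a_{ti}$. For the other indices, put $a_{ti}=x_t$. This gives (a) and (b).

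By (a), $\mathbf U(\mathbf b)\in Q(\mathbf b)$. On this box each $w\in\mathcal W$ varies by at most

$$r_w\sum_i\frac{2m\Delta_i}{r_{w_i}}=\frac{r_w}{2}.$$

Together with (4), this gives (c). ∎

### B.2 Proof of Theorem 4.3

**Step 1: Setup.** For part (i), put $\gamma=1$, $\Theta=\mathbb R^W$, $\phi=\exp$ and $\hat f=f$. We remove the margin in Step 6.

For part (ii), put $\zeta=\gamma/(32B)$. Let $\phi$ be the Taylor polynomial of $\exp$ whose degree $A$ is the least even integer above $e^2\beta+\ln(1/\zeta)$. Having even degree, it is positive on $\mathbb R$. For $|s|\le\beta$,

$$|\phi(s)e^{-s}-1|\le e^{2\beta}\Big(\frac{e\beta}{A+1}\Big)^{A+1}\le\zeta.$$

Let $\hat f$ be (2) with $\phi$ in place of $\exp$. For $\theta\in\Theta$ the attention weights change by at most $4\zeta$ in $\ell_1$, so margins change by at most $8\zeta B=\gamma/4$.

In both cases, $\hat f_\theta$ is defined and continuous for all $\theta\in\mathbb R^W$. Put $\kappa=d_v+1$ and

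$$\mathbf u^h_t=\phi(s_t^h)(1,\mathbf v_t^h),\qquad\mathbf U^h=\sum_tb^h_t\mathbf u_t^h.$$

For a nonempty mask, the first entry $Z^h$ of $\mathbf U^h$ is positive.

Fix a label $y$ and an activation pattern of the classifier. Its pre-activations, and the quantities $\gamma/2-\psi_y+\psi_{y'}$ for $y'\ne y$, are then affine in $(\mathbf o^1,\dots,\mathbf o^H)$. Multiplying them by $\prod_hZ^h$ gives multilinear forms in $(\mathbf U^1,\dots,\mathbf U^H)$ whose coefficients are polynomial in $\theta$. We call these forms *tests*. Over all patterns there are at most $T_0=2^{LD}(LD+D)$ tests.

Let $\eta=1/(2nH2^DT_0)$, take $J$ and $E$ from Lemma 4.1, and put $\nu=\lceil2e\rho E+\log_2(2nD)\rceil$. Then

$$LD\le J=O(LD\lambda),\qquad E=O(J\lambda m_\rho),\qquad\nu=O(J\lambda).\tag{5}$$

Fix $2n$ examples and a threshold $p\in[0,1)$.

**Step 2: Certificates.** Let $i$ range over the $H\kappa\le D$ coordinates of all heads. The shared variable $\xi$ consists of a $\kappa\times\kappa$ basis matrix for each head and, for each $i$, a width $\Delta_i$, generators $g_{i0},\dots,g_{iJ}$, and *free variables* $g'_{i1},\dots,g'_{iE}$. Its dimension is

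$$N=O(DJ\lambda m_\rho).$$

An *assignment* makes each $a_{ti}$ a linear form in $\xi$. The form is either a combination as in Lemma 4.1(b) or a single free variable. For each $i$, the free variables in use are distinct and form an initial segment.

A mask is *typical* for the assignment if, for each $i$, the corresponding head drops at most $\nu$ of the tokens that use free variables. An assignment and a mask determine a product box $Q^1(\mathbf b^1)\times\dots\times Q^H(\mathbf b^H)$, with half-widths $m|\Delta_i|$. It has at most $2^D$ vertices, each polynomial in $\xi$.

For each example we use two kinds of atoms.

- A *token atom* specifies a token $t$, the forms $(a_{ti})_i$ and an activation pattern of the encoder. It requires that $\|\mathbf z\|_\infty<1$, that the pattern holds strictly at $\mathbf x_t+\epsilon\mathbf z$, and that the resulting vectors $\mathbf u^h_t$ satisfy Lemma 4.1(a). For a basis matrix $\mathbf G$, the last condition is written as
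$$\big((\mathrm{adj}(\mathbf G)\mathbf u_t^h)_i-a_{ti}\det\mathbf G\big)^2<(\Delta_i\det\mathbf G)^2,$$
which also forces $\mathbf G$ to be invertible.
- A *mask atom* specifies the linear forms giving the centre of a product box, an activation pattern of the classifier, and a label $y'\ne y$. It requires that, at every vertex, the pre-activation tests have the strict signs of the pattern and the test for $y'$ is positive. We include only centres that arise from typical masks.

A *certificate* consists of an assignment, one matching token atom for each token, and one matching mask atom for each member of a set $\mathcal M$ of nonempty typical masks. It must satisfy

$$\mathbb P(\mathcal M)+\mathbb P(\text{empty})>p.$$

An example is *certified at $\theta$* if $\theta\in\Omega_T$ for the atom set $T$ of one of its certificates.

**Step 3: A certificate yields an attack.** Suppose that an example is certified at $\theta$. The token atoms provide vectors $\mathbf z_t$, and we put $\tilde{\mathbf x}_t=\mathbf x_t+\epsilon\mathbf z_t$.

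For each mask in $\mathcal M$, the true sums lie in the product box. By multilinearity, the value of a test at the true sums is a convex combination of its values at the vertices. Since $\prod_hZ^h>0$, induction over layers shows that the classifier has the specified pattern. Its margin is then below $\gamma/2$. Empty masks have margin $0$. Thus

$$\mathbb P_{\mathbf b}\big[M(\hat f_\theta(\tilde{\mathbf X},\mathbf b),y)<\gamma/2\big]>p.\tag{6}$$

**Step 4: An attack yields a certificate.** Let $\theta\in\Theta$. For each example with $\tilde\ell_0(f_\theta)>p+1/n$, choose an optimal attack and shrink it slightly, so that $\|\mathbf z_t\|_\infty<1$ for all $t$.

Next change the biases slightly, one layer at a time. We obtain a parameter $\theta'$ at which no pre-activation of $\hat f_{\theta'}$ vanishes on these finitely many inputs under any nonempty mask. By continuity and Step 1, the changes can be made so small that:

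- the margins of $\hat f_{\theta'}$ and $f_\theta$ differ by less than $\gamma/2$ on all perturbations of the $2n$ examples;
- on each chosen input, $\hat f_{\theta'}$ has margin below $\gamma/2$ with probability greater than $p+1/n$.

We show that each such example is certified at $\theta'$. Apply Lemma 4.1 to the heads in order. For head $h$, let $\mathcal W$ contain all forms

$$\Gamma\big(\mathbf q^1,\dots,\mathbf q^{h-1},\ \cdot\ ,\mathbf U^{h+1},\dots,\mathbf U^H\big).$$

Here $\Gamma$ is a test, each $\mathbf q^l$ is a vertex of the already constructed box $Q^l(\mathbf b^l)$, and the masks of the other heads range over all values.

Once those other masks are fixed, at most $2^DT_0$ of the forms are relevant, and $\mathbf b^h$ is independent of them. Hence, outside an event of probability $H2^DT_0\eta=1/(2n)$, property (c) holds for all relevant forms in all heads. On this good event, induction on $h$ shows that every test that is nonzero at the true sums has the same sign at every vertex of the product box.

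Property (b) defines an assignment and a value of $\xi$, with the exceptional $a_{ti}$ stored in the free variables. By (a), the matching token atoms are satisfied. A mask fails to be typical with probability at most

$$D\,(e\rho E/\nu)^\nu\le D2^{-\nu}\le\frac1{2n}.$$

Let $\mathcal M$ consist of the nonempty typical masks in the good event that give margin below $\gamma/2$. Each satisfies a mask atom, and $\mathbb P(\mathcal M)+\mathbb P(\text{empty})>p$. This is the required certificate.

Combining this with (6) at $\theta'$, we obtain on all $2n$ examples

$$\mathbb 1\{\tilde\ell_0(f_\theta)>p+1/n\}\le\mathbb 1\{\text{certified at }\theta'\}\le\mathbb 1\{\tilde\ell_\gamma(f_\theta)>p\}.\tag{7}$$

**Step 5: Counting.** Each example has at most

$$m2^{LD}\big(3^J(16mD+1)+E\big)^D$$

token atoms.

For a typical mask, each coordinate of the centre is determined by three things: the integer coefficients of the generators, the number of free variables in use, and the at most $\nu$ of those that are dropped. Each example therefore has at most

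$$K2^{LD}\big((2m+1)^J(16m^2D+1)(m+1)^{\nu+1}\big)^D$$

mask atoms.

By (5), $\ln|\mathcal A|=O(DJ\lambda^2)$. The degrees and the numbers of inequalities satisfy $\ln S=O(D+\lambda)$. Also $\ln N=O(\lambda)$, because $E\le m$. An atom contains at most $H$ exponentials in part (i), and none in part (ii).

The middle vector in (7) depends only on the equivalence class of $\theta'$. By Lemma A.1, the number $\mathcal N$ of such vectors satisfies, in part (ii),

$$\ln\mathcal N=O(W\cdot DJ\lambda m_\rho\cdot DJ\lambda^2)=O(WL^2D^4\lambda^5m_\rho).$$

In part (i) there is the additional term $O((WNH)^2)=O(W^2H^2L^2D^4\lambda^4m_\rho^2)$.

**Step 6: Generalization.** Apply Lemma 3.1 to (7) for $p=0,1/n,\dots,(n-1)/n$, each with failure probability $\delta/n$. Averaging the resulting inequalities gives

$$\tilde R(f_\theta)\le\tilde R_{n,\gamma}(f_\theta)+\frac2n+\sqrt{\frac{8\ln(2n\mathcal N/\delta)}{n}}.$$

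This proves (ii).

For (i), apply this inequality to $cf_\theta$ with $c>0$, which belongs to the class. The left side is unchanged, and the empirical term becomes $\tilde R_{n,1/c}(f_\theta)$. For each sample point and each nonempty set $\mathcal M$ of masks, the minimum over $\tilde{\mathbf X}$ of $\max_{\mathbf b\in\mathcal M}M$ is attained. There are finitely many such minima. Once $1/c$ is below all the positive ones, $\tilde R_{n,1/c}(f_\theta)=\tilde R_{n,0}(f_\theta)$. ∎

### B.3 Proof of Theorem 4.5

Let $N=\min\{m,\lfloor1/(10\rho)\rfloor\}$, so that $N-1\ge10n$. For $i\in[N-1]$, the example $\mathbf X^i$ has label $1$. The first pixel of every token is $1/2$. The second pixel is $1$ in token $i$ and $0$ elsewhere. Let $\mathcal D$ be uniform on these examples.

The encoder computes

$$z_t=\mathrm{clip}\Big(\frac{\tilde x_{t1}-1/2}{\epsilon}\Big),\qquad\chi_t=\mathrm{clip}(2\tilde x_{t2}-\tfrac12),\qquad e_t=\min\{z_t,1-z_t\}+\sigma(\chi_t-z_t).$$

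The attacker can set each $z_t\in[0,1]$ freely, but cannot change the flag $\chi_t=\mathbb 1\{t=i\}$. Use scores $-t\ln4$ and values $(z_t,e_t)\in[0,1]^2$. Denote the attention output by $(\bar z,\bar e)$.

Put $\alpha_t=4^{-t}/\sum_{s\le N}4^{-s}$ for $t\le N$, and $\zeta=\frac43\,4^{-N}$. For $\omega\in\{0,1\}^N$, let the classifier output $f_2=0$ and

$$f_1=\zeta^{-1}\Big(\Big|\bar z-\sum_{t\le N}\alpha_t\omega_t\Big|+\bar e\Big)-2.$$

This network has constant size and satisfies the stated bounds on $\beta$ and $B$.

With probability at least $1-N\rho\ge0.9$, the first $N$ keys survive. The remaining keys then carry total weight at most $\zeta$. So $\bar z$ and $\bar e$ are within $\zeta$ of $\sum_{t\le N}\alpha_tz_t$ and $\sum_{t\le N}\alpha_te_t$. We work on this event.

If $\omega_i=1$, the attacker sets $z_t=\omega_t$ for $t\le N$. Then $e_t=0$ for these tokens, and $f_1\le0$. Hence $\tilde\ell_0\ge0.9$.

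If $\omega_i=0$, consider any attack. Round each $z_t$ to the nearest $\hat z_t\in\{0,1\}$, except that $\hat z_i=1$. Then $|z_t-\hat z_t|\le e_t$. The first disagreement between $\hat z$ and $\omega$ occurs at some $t_0\le i\le N-1$. Therefore

$$\Big|\sum_{t\le N}\alpha_t(z_t-\omega_t)\Big|+\sum_{t\le N}\alpha_te_t\ \ge\ \Big|\sum_{t\le N}\alpha_t(\hat z_t-\omega_t)\Big|\ \ge\ \tfrac23\alpha_{t_0}\ \ge\ 6\zeta.$$

Thus $f_1\ge2$, and $\tilde\ell_1\le0.1$.

Given a sample, set $\omega_i=0$ exactly on the sampled indices. Then $\tilde R_{n,1}\le0.1$ and $\tilde R\ge0.9\cdot0.9$. ∎

## Appendix C: Proofs for Section 4.2

### C.1 Proof of Theorem 4.7

Let $g=\lceil\log_2(20m)\rceil$. Divide the tokens into $N=\lfloor m/g\rfloor\ge10n$ cells, each of size at least $g$. A token $t$ in cell $j_t$ has positional code $(j_t/m,\,j_t^2/m^2)$. Define $\mathbf X^i$, $z_t$ and $\chi_t$ as in B.3, now for $i\in[N]$ and with all tokens of cell $i$ flagged. Let $\mathcal D$ be uniform on these examples.

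Let $F$ be the piecewise linear function with values $0,1,0,1,0$ at $0,\frac14,\frac12,\frac34,1$. It is $4$-Lipschitz, and it maps each of $I_0=[0,\frac14]$ and $I_1=[\frac34,1]$ onto $[0,1]$. By backward induction, for every $\omega\in\{0,1\}^N$ there is a number $\vartheta$ whose iterates satisfy $F^{j-1}(\vartheta)\in I_{\omega_j}$ for all $j$.

Put $\tau=4^{-N-1}$ and $\zeta=\tau/(2m)$. In the self-attention layer, key $s$ has value $F(z_s)$, and its score for query $t$ is

$$\ln(m/\zeta)\,\big(2(j_t-1)j_s-j_s^2\big).$$

This is a dot product of affine functions of the positional codes. For $j_t>1$ it is maximized on cell $j_t-1$, with a gap of at least $\ln(m/\zeta)$. Let $o_t$ be the attention output.

A ReLU network of constant size now computes

$$e_t=\sigma(\chi_t-\tfrac14-z_t)+\begin{cases}|z_t-\vartheta|,&j_t=1,\\|z_t-o_t|,&j_t>1.\end{cases}$$

The final attention layer has equal scores and returns the average $\bar e$ over the surviving tokens. Set $f_1=\bar e/\zeta-1$ and $f_2=0$.

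With probability at least $1-m2^{-g}\ge0.95$, every query outside the first cell keeps a key in the preceding cell. Fix such a first-layer mask. Then each of these outputs $o_t$ is within $\zeta$ of a convex combination of the values in the preceding cell.

If $\omega_i=1$, the attack $z_t=F^{j_t-1}(\vartheta)$ gives $e_t\le\zeta$ for all $t$. Hence $\tilde\ell_0\ge0.95$.

If $\omega_i=0$, we claim that every attack has some $e_t>\tau$. Suppose not, and let $d_j$ be the largest value of $|z_t-F^{j-1}(\vartheta)|$ in cell $j$. Then $d_1\le\tau$ and $d_j\le4d_{j-1}+2\tau$, so $d_i\le1/6$. A flagged token thus has $z_t\le5/12$ and $e_t\ge1/3$, a contradiction.

A token with $e_t>\tau$ survives the independent final mask with probability at least $1/2$. In that case $\bar e>\tau/m$ and $f_1>1$. Hence $\tilde\ell_1\le0.55$.

Setting $\omega_i=0$ exactly on the sample gives a gap of at least $0.9\cdot0.95-0.55>0.3$. ∎

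### C.2 Proof of Theorem 4.9

A *transcript* of a token lists the rounded numbers that it sends to and receives from the attention layers. There are $2^{O(qLD)}$ transcripts. Call a transcript *feasible* if some perturbation of that token produces the listed outgoing numbers when the token is given the listed incoming ones.

An attack succeeds exactly when there are feasible transcripts, one per token, that agree with the attention rule and whose rounded final output is misclassified. Agreement with the attention rule does not involve $\theta$.

Fix a token, a transcript and one of the at most $2^{LD}$ activation patterns. Feasibility is then an existential statement in $d$ variables, with $O(LD)$ polynomial inequalities of degree $O(L)$. Quantifier elimination [Basu et al., 2006, Theorem 14.16] expresses it through the signs of $(2LD)^{O(dW)}$ polynomials in $\theta$ of degree $(2L)^{O(d)}$. Misclassification of a given rounded output needs no elimination.

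The loss on each example is therefore determined by the signs of

$$s=m\,2^{O(qLD)}(2LD)^{O(dW)}$$

polynomials in $\theta$ of degree $S=(2L)^{O(d)}$. Such a class has VC dimension $O(W\log(sS))$ [Goldberg and Jerrum, 1995]. ∎
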